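# The distribution of a linear predictor after selection from many nested models: Worst-case tails and a characterization of the limit distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a linear predictor after general-to-specific testing in a normal linear model, with no bound on the number of candidate models. If the error variance is known, the worst-case tail probability is of Gaussian type, and we find its exact exponent. If the variance is estimated, the worst-case tail is polynomial, and we find its exact asymptotic form. We then let the number of models and the critical value diverge, and we determine the uniform convergence rate, all limit distributions, and the maximal mean squared error. For long lists of models, the limits are precisely the distributions of functions from Strassen's ball evaluated at an exponential time.

## 1. Introduction

Leeb [5] derives the distribution of a linear predictor $A\tilde\theta$ after a model has been chosen by a general-to-specific sequence of $t$-tests. It is a mixture with one component for each candidate model. He also finds all of its accumulation points when the number of regressors and the critical values are fixed. We ask which distributions such mixtures can produce when the list of candidates is arbitrarily long, and how widely they can be spread. Errors are measured in standard errors of the least-squares predictor from the overall model, and both the regression parameter and the matrix $A$ are free.

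The procedure goes back to Anderson [1], and its distribution theory in fixed dimension to Pötscher [8] and Leeb and Pötscher [6]. Consistent model selection is known to make the maximal scaled risk diverge; see Yang [12] and Leeb and Pötscher [7]. The closest results on rates and limit distributions that we know of are those of Pötscher and Leeb [9] and, for a growing number of regressors, Pötscher and Schneider [10]. These concern a single thresholded coordinate. With known variance and critical value $c\to\infty$, the worst-case error there is of order $c$, and the limits have at most two support points. The simultaneous bounds of Berk et al. [2] concern a target that changes with the selected model, so that omitted-variable bias does not enter.

The answers for long lists are quite different, because many small coefficients can be dropped in succession. Let $\alpha$ be the level of a single test with known variance. The worst-case error is then of order $1/(c\sqrt\alpha)$, which is exponentially large in $c^2$. After scaling, the possible limits of the absolute error are exactly the distributions whose Mills ratio has integral at most one. The maximal risk is governed by the zeros of a Bessel function. We also treat all shorter lists of diverging length. Variance estimation has a marked effect as well. For fixed $c$ and $m$ residual degrees of freedom, the mean squared error is bounded uniformly in the dimension if and only if $m>c^2$ or $m=c^2\le3$.

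Section 2 sets up the model and a representation of the error. Finite-sample results are given in Section 3, and asymptotic results in Section 4. The two appendices contain the proofs.

## 2. The model and estimators

We observe $Y=X\theta+u$, where $X$ is a non-random $n\times P$ matrix of rank $P<n$ and $u\sim N(0,\sigma^2I_n)$. Let $\tilde\theta(p)$ be the least-squares estimator that uses the first $p$ regressors, padded with zeros. Let $\hat\sigma^2$ be the unbiased variance estimator from the overall model, and let $T_p$ be the $t$-statistic of the $p$-th coordinate of $\tilde\theta(p)$, studentized with $\hat\sigma$.

Fix a minimal order $\mathcal O$, $0\le\mathcal O<P$, and a critical value $c>0$. The selected order $\hat p$ is the largest $p>\mathcal O$ with $|T_p|\ge c$, or $\mathcal O$ if there is none. Put $\tilde\theta=\tilde\theta(\hat p)$. This is the estimator of [5] with a common critical value. We write
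$$N=P-\mathcal O,\qquad m=n-P,\qquad S=\hat\sigma/\sigma .$$
For a $k\times P$ matrix $A$ of rank $k$, the object of interest is
$$W=\sigma^{-1}\big(A(X'X)^{-1}A'\big)^{-1/2}A(\tilde\theta-\theta).\tag{2.1}$$
Up to a non-random linear map, its cdf is the function $G_{n,\theta,\sigma}$ of [5]. Without model selection, $W$ would be standard normal. A star, as in $W^*$, indicates that the tests use $\sigma$ in place of $\hat\sigma$.

We use the classical orthogonal coordinates (cf. [1]). Write $X=UR$, where $U'U=I_P$ and $R$ is upper triangular with positive diagonal. Let $Z_j$ and $\mu_j$ be the entries of $U'Y/\sigma$ and $R\theta/\sigma$, and let $a_j$ be the columns of $(A(X'X)^{-1}A')^{-1/2}AR^{-1}$. All three are *numbered in reverse order*, so that $j=1$ is tested first. The variables $\varepsilon_j=Z_j-\mu_j$ are independent standard normal and independent of $S$. Moreover, $T_{P+1-j}=Z_j/S$ and $\sum_ja_ja_j'=I_k$. For any given $X$ and $\sigma$, every family $(a_j,\mu_j)$ satisfying this last constraint arises from some $A$ and $\theta$.

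Let $J$ be the first $j\le N$ with $|Z_j|\ge cS$, or $N+1$ if there is none, and put
$$D=\sum_{j<J}\mu_j^2 .$$
Thus $\sigma^2D$ is the squared distance from $X\theta$ to the span of the selected regressors.

Dots denote derivatives. Let $\mathcal K$ be the set of absolutely continuous $g:[0,\infty)\to\mathbb R^k$ with $g(0)=0$ and $\int_0^\infty\dot g\dot g'\le I_k$ in the semidefinite order. For $k=1$ this is the ball of Strassen [11] on the half-line. By F. Riesz's criterion, a function with $g(0)=0$ lies in $\mathcal K$ if and only if
$$\sum_{i=1}^l\frac{\big(e'g(s_i)-e'g(s_{i-1})\big)^2}{s_i-s_{i-1}}\le1\tag{2.2}$$
for all unit vectors $e$ and all $0\le s_0<\dots<s_l$. In particular, $\|g(t)-g(s)\|^2\le|t-s|$, and $\mathcal K$ is compact under locally uniform convergence. It is also invariant under $g\mapsto g(r^2\,\cdot)/r$ for $r>0$.

**Lemma 2.1.** *There is a non-random $g\in\mathcal K$ such that $W=g(D)+V$, where $V=\sum_{j\ge J}a_j\varepsilon_j$ satisfies $\mathbb E\|V\|^2\le4k$. If $k=1$, then $\mathbb P(|V|\ge y)\le2e^{-y^2/2}$ for $y>0$. The same holds for the starred quantities.*

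Throughout, $E$ denotes a standard exponential random variable independent of $S$.

## 3. Finite-sample results

Let $\Phi$ and $\phi$ be the standard normal cdf and density, and define
$$q_c(\mu)=\Phi(\mu-c)+\Phi(-\mu-c),\qquad \alpha(c)=q_c(0),\qquad h_c(\mu)=-\log(1-q_c(\mu)).$$
A coefficient $\mu$ is dropped with probability $e^{-h_c(\mu)}$ by the known-variance test, and it then adds $\mu^2$ to $D^*$. This suggests considering
$$\Lambda(c)=\max_{\mu>0}\frac{\mu^2}{h_c(\mu)} .$$
Let $\bar\mu(c)$ be a maximizer. Also let $\kappa=\max_{x>0}x^2/\cosh x\approx1.06$. This maximum is attained only at the positive root $x_0\approx2.07$ of $x\tanh x=2$. Lemma A.1 shows that $2<\Lambda(c)<\infty$ and that, as $c\to\infty$,
$$\Lambda(c)\sim\frac{\kappa}{c^2\alpha(c)}\sim\kappa\sqrt{\pi/2}\;\frac{e^{c^2/2}}{c},\qquad \bar\mu(c)\sim\frac{x_0}{c}.\tag{3.1}$$
In the rest of this section, $k=1$.

### 3.1. The known-variance case

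Let $\bar G_c^*(x)$ be the supremum of $\mathbb P(|W^*|\ge x)$ over all $n,P,\mathcal O,X,A,\theta$ and $\sigma$.

**Theorem 3.1.** *For all $c>0$ and $x>0$, with $\Lambda=\Lambda(c)$ and $\bar\mu=\bar\mu(c)$,*
$$e^{-(x^2+\bar\mu^2)/\Lambda}\;\le\;\bar G^*_c(x)\;\le\;\frac{\Lambda}{\Lambda-2}\,e^{-(x^2-c^2)/\Lambda}.\tag{3.2}$$
*In particular, $\bar G_c^*(x)\,e^{x^2/\Lambda(c)}\to1$ as $c\to\infty$, uniformly in $x>0$.*

### 3.2. The unknown-variance case

Let $\bar G_{m,c}(x)$ be the supremum of $\mathbb P(|W|\ge x)$ over the same quantities, subject to $n-P=m$.

**Theorem 3.2.** *Fix $m\ge1$ and $c>0$, and put $\beta=m/c^2$. As $x\to\infty$,*
$$\bar G_{m,c}(x)\sim\frac{\Gamma(1+\beta)}{\Gamma(m/2)}\,(2\beta\log x)^{m/2-1}\left(\frac{\kappa\sqrt{\pi/8}}{x^2\sqrt{\log x}}\right)^{\beta}.\tag{3.3}$$
*The corresponding supremum of $\mathbb EW^2$ is finite if and only if $m>c^2$ or $m=c^2\le3$.*

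### 3.3. Discussion

The difference between $W$ and the standard normal variable $\sum_ja_j\varepsilon_j$ is $-\sum_{j<J}a_jZ_j$, which is at most $cS\sqrt N$ in absolute value. For bounded $N$, the exponent in (3.2) would therefore be $-x^2/2$ to first order, and the tails would be sub-Gaussian for every $m$. Both the constant $\Lambda(c)$ and the polynomial decay in (3.3) are effects of long lists. They do not come from collinearity, since the lower bounds can be realized in every design with enough regressors.

For $\alpha(c)=0.05$, $0.01$ and $0.001$, the value of $\Lambda(c)$ is about $5.8$, $17$ and $101$. If $c$ is the critical value of the two-sided $t$-test of level $0.05$, Theorem 3.2 gives a dimension-free bound on the mean squared error exactly when $m\ge6$. At level $0.01$ the condition is $m\ge11$.

## 4. Asymptotic results for the distributions and for the maximal risk

Now $k\ge1$ is fixed, while $P,\mathcal O,X,c,A,\theta$ and $\sigma$ may depend on $n$. We write $\alpha=\alpha(c)$ and assume that
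$$N\to\infty,\qquad c\to\infty,\qquad c^4/m\to0,\qquad N\alpha\to\lambda\in[0,\infty].\tag{4.1}$$
The last condition always holds along subsequences. If the smallest model is correct, it is selected with probability tending to $e^{-\lambda}$. Thus $\lambda=0$ is the case needed for consistent model selection.

Define $z_N$ by $\Phi(-z_N)=1/N$, and define the scale $r>0$ by
$$r^2=\begin{cases}1/(c^2\alpha)&\text{if }\lambda>0,\\ N(c-z_N)^2&\text{if }\lambda=0.\end{cases}$$
Let $\psi$ be the continuous function on $[0,1]$ with $\psi(1/\cosh x)=x^2/\cosh x$ and $\psi(0)=0$. For $\lambda>0$, let $\mathcal D_\lambda$ be the set of distributions of
$$\int_0^E\psi(v(s))\,ds,\qquad v:[0,\infty)\to[0,1]\text{ measurable},\quad\int_0^\infty v\le\lambda .$$
Let $\mathcal D_0$ be the set of all distributions on $[0,1]$. Finally, let $\mathcal G_\lambda$ be the set of distributions of $g(\tau)$, where $g\in\mathcal K$ and the distribution of $\tau$ belongs to $\mathcal D_\lambda$.

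**Theorem 4.1.** *Assume (4.1), and let the sequences $X$ and $\sigma$ be arbitrary.*

(a) *For all sequences $A$ and $\theta$, the variables $\|W/r\|^2$ are uniformly integrable, and every weak accumulation point of the distributions of $W/r$ belongs to $\mathcal G_\lambda$.*

(b) *Every member of $\mathcal G_\lambda$ is the limit distribution of $W/r$ for some sequences $A$ and $\theta$.*

*The same holds for $W^*$, without the condition on $m$.*

At the two ends of the range of $\lambda$, the limits have a simple description.

**Corollary 4.2.** *Assume (4.1).*

(a) *If $\lambda=\infty$, the possible limit distributions of $W/\sqrt{\Lambda(c)}$ are exactly those of $g(E)$, $g\in\mathcal K$.*

(b) *If $\lambda=\infty$ and $k=1$, a cdf $F$ on $[0,\infty)$ is a possible limit of the cdfs of $|W|/\sqrt{\Lambda(c)}$ if and only if*
$$\int_{\{x\ge0:\,F(x)<1\}}\frac{1-F(x)}{\dot F(x)}\,dx\le1 .\tag{4.2}$$
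*Here $\dot F$ is the almost-everywhere derivative, and $1/0=\infty$.*

(c) *If $\lambda=0$ and $k=1$, the possible limit distributions of $W/r$ are exactly those concentrated on an interval $[-a,b]$ with $a,b\ge0$ and $a+b+\min(a,b)\le1$.*

For example, the uniform distribution on $[0,b]$ satisfies (4.2) if and only if $b\le\sqrt2$. For the absolute value of a non-degenerate normal variable the integral diverges, so no non-degenerate normal limit occurs. It also diverges for $1-F(x)=e^{-x^2}$. Hence the envelope in Theorem 3.1 is approached at each $x$, but no single sequence of predictors and parameters approaches it at all $x$.

**Theorem 4.3.** *Under (4.1), $r^{-2}\sup_{A,\theta}\mathbb E\|W\|^2$ converges to the supremum of the second moments of the members of $\mathcal G_\lambda$. In particular,*
$$\sup_{A,\theta}\mathbb E\|W\|^2\sim\begin{cases}\dfrac{\kappa}{c^2\alpha}\displaystyle\sum_{i=1}^k\frac4{\rho_i^2}&\text{if }\lambda=\infty,\\[3mm] N(c-z_N)^2&\text{if }\lambda=0,\end{cases}\tag{4.3}$$
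*where $\rho_1<\rho_2<\cdots$ are the positive zeros of the Bessel function $\mathsf J_0$.*

**Remark 4.4.** Let $k=1$, and consider predictors whose standard error in the overall model is of order $n^{-1/2}$.

(i) Take the BIC-type value $c^2=\log n$, with $m/\log^2n\to\infty$. For bounded $N$, the worst-case error is $O((\log n/n)^{1/2})$. If $N/\sqrt{n\log n}\to\infty$, it is of exact order $(n\log n)^{-1/4}$.

(ii) Let $N$ and $m$ be proportional to $n$, and let $c^2=\gamma\log n$ with $\gamma>0$. Then $r^2=o(n)$ if and only if $\gamma\le2$. This is therefore the condition for consistency uniformly in $\theta$ and over such predictors.

**Remark 4.5.** The lower bounds in Section 3 and Theorem 4.1(b) use the freedom to choose $A$. For a prescribed sequence of pairs $(X,A)$, the upper bounds and Theorem 4.1(a) apply, but the set of limits can be smaller.

## Appendix A: Proofs for Sections 2 and 3

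Put $t_j=\sum_{i\le j}\mu_i^2$ and $H_j=\sum_{i\le j}h_c(\mu_i)$ for $0\le j\le N$.

*Proof of Lemma 2.1.* The vector $R\tilde\theta(p)$ equals $U'Y$ with its last $P-p$ entries set to zero. Hence
$$W=-\sum_{j<J}a_j\mu_j+V.\tag{A.1}$$
Let $g(0)=0$. Set $\dot g=-a_j/\mu_j$ on $(t_{j-1},t_j)$ for each $j\le N$ with $\mu_j\ne0$, and $\dot g=0$ beyond $t_N$. Then $\int\dot g\dot g'\le\sum_ja_ja_j'=I_k$, and the first term in (A.1) is $g(D)$. Further, $\|V\|\le\max_l\|\sum_{j\ge l}a_j\varepsilon_j\|$. The two bounds on $V$ now follow from the maximal inequalities of Doob and Lévy. □

By independence, $\mathbb P(J^*>j)=e^{-H_j}$ for $j\le N$; cf. (3.5)–(3.6) of [5]. Whenever only the distribution of $(J^*,D^*)$ matters, we therefore take $J^*$ to be the first $j\le N$ with $H_j>E$, or $N+1$ if there is none. Then $H_{J^*-1}\le E$. Splitting the indices according to whether $|\mu_j|\le b$ gives
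$$D^*\le Nb^2+E\sup_{\mu>b}\frac{\mu^2}{h_c(\mu)}\quad(b\ge0),\qquad\text{and so}\quad D^*\le\Lambda(c)E.\tag{A.2}$$
Conditionally on $S$, the same applies to $(J,D)$ with $cS$ in place of $c$.

Define
$$v_c(\mu)=\alpha(c)/h_c(\mu),\qquad w_c(\mu)=c^2\mu^2v_c(\mu).$$
Since $h_c\ge q_c\ge\alpha(c)$, we have $0<v_c\le1$.

**Lemma A.1.**

(i) *The maximum defining $\Lambda(c)$ is attained, exceeds $2$, and is non-decreasing in $c$.*

(ii) *If $|\mu|\ge c$, then $\mu^2/h_c(\mu)\le2(c^2+1)$.*

(iii) *If $c\to\infty$ and $c|\mu|\to x\in[0,\infty]$, then $v_c(\mu)\to1/\cosh x$ and $w_c(\mu)\to x^2/\cosh x$. Both limits are read as $0$ for $x=\infty$.*

(iv) *As $c\to\infty$, (3.1) holds and $\sup_\mu|w_c(\mu)-\psi(v_c(\mu))|\to0$.*

*Proof.* By symmetry, let $\mu\ge0$.

(i) As $\mu\to\infty$, we have $h_c(\mu)=(\mu-c)^2/2+O(\log\mu)$. The continuous function $\mu^2/h_c(\mu)$ thus vanishes at $0$ and tends to $2$ from above. Also, $h_c(\mu)$ decreases in $c$.

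(ii) From $1-q_c(\mu)\le\Phi(c-\mu)\le\frac12e^{-(\mu-c)^2/2}$ we get $2h_c(\mu)\ge1+(\mu-c)^2$. By the Cauchy–Schwarz inequality, $\mu^2\le(c^2+1)(1+(\mu-c)^2)$.

(iii) Let $Q_c$ have the distribution of $|\varepsilon_1|$ given $|\varepsilon_1|\ge c$. Then
$$q_c(\mu)=\alpha(c)\,e^{-\mu^2/2}\,\mathbb E\cosh(\mu Q_c).\tag{A.3}$$
Because $\alpha(y)e^{y^2/2}$ is decreasing,
$$\alpha\big(\sqrt{c^2+s}\big)/\alpha(c)\le e^{-s/2}\qquad(s\ge0).\tag{A.4}$$
So $Q_c$ is stochastically smaller than $\sqrt{c^2+2E}\le c+E/c$. For $\mu<c$, the expectation in (A.3) therefore lies between $\cosh(c\mu)$ and $\cosh(c\mu)/(1-\mu/c)$. If $x<\infty$, then $\mu\to0$, and $h_c(\mu)\sim q_c(\mu)\sim\alpha(c)\cosh x$.

Now let $x=\infty$. If $\mu\le c$, then (A.3) gives $h_c(\mu)\ge\alpha(c)e^{c\mu/2}/2$, so that $w_c(\mu)\le2(c\mu)^2e^{-c\mu/2}$. If $\mu\ge c$, then (ii) gives $w_c(\mu)\le2c^2(c^2+1)\alpha(c)$. Thus $w_c(\mu)\to0$, and hence $v_c(\mu)\to0$.

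(iv) Apply (iii) along subsequences on which $c\mu$ converges in $[0,\infty]$, noting that $c^2\alpha(c)\Lambda(c)=\max_\mu w_c(\mu)$. □

*Proof of Theorem 3.1.* Put $\zeta_j=\sum_{i\ge j}a_i\varepsilon_i\big/(\sum_{i\ge j}a_i^2)^{1/2}$, with $0/0=0$. By (A.1) and the Cauchy–Schwarz inequality,
$$(W^*)^2\le D^*+\zeta_{J^*}^2 .$$
For $j\le N+1$, the variable $\zeta_j$ is standard normal or zero, and it is independent of $\{J^*\ge j\}$. Moreover, $\mathbb P(J^*=j\mid J^*\ge j)\ge\alpha(c)$. Together with (A.4), this gives
$$\mathbb P(\zeta_j^2>c^2+s\mid J^*=j)\le e^{-s/2}\qquad(s\ge0).$$
Since $D^*$ is a function of $J^*$, it follows from (A.2) that $(W^*)^2$ is stochastically smaller than $\Lambda E+c^2+2E_1$, where $E_1$ is an independent copy of $E$. Hence
$$\mathbb P(|W^*|\ge x)\le e^{-(x^2-c^2)/\Lambda}\,\mathbb Ee^{2E_1/\Lambda},$$
which is the upper bound.

For the lower bound, let $l=\lceil x^2/\bar\mu^2\rceil$ and $N\ge l$. Take $\mu_j=\bar\mu$ and $a_j=l^{-1/2}$ for $j\le l$, and $a_j=0$ otherwise. On $\{J^*>l\}$ we have $|W^*|=\sqrt l\,\bar\mu\ge x$. This event has probability $e^{-l\bar\mu^2/\Lambda}\ge e^{-(x^2+\bar\mu^2)/\Lambda}$. The last assertion follows from (3.1). □

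*Proof of Theorem 3.2.* For large $t$, let $z=z(t)$ be the large solution of $z^2\alpha(z)=\kappa/t$, and put $p(t)=\mathbb P(cS>z)$. Then $z^2\sim2\log t$ and $e^{-z^2/2}\sim\kappa\sqrt\pi/(2t\sqrt{\log t})$. Since $mS^2$ is chi-square with $m$ degrees of freedom,
$$p(t)\sim\frac{(\beta z^2/2)^{m/2-1}e^{-\beta z^2/2}}{\Gamma(m/2)}\sim\frac{(\beta\log t)^{m/2-1}}{\Gamma(m/2)}\left(\frac{\kappa\sqrt\pi}{2t\sqrt{\log t}}\right)^\beta.\tag{A.5}$$
Thus $p$ is regularly varying with index $-\beta$, and (3.3) says that $\bar G_{m,c}(x)\sim\Gamma(1+\beta)p(x^2)$.

*Upper bound.* By (3.1) and the monotonicity of $\Lambda$, for each $\delta\in(0,1)$ the probability $\mathbb P(\Lambda(cS)>t)$ eventually lies between $p((1+\delta)t)$ and $p((1-\delta)t)$. It is therefore asymptotic to $p(t)$. Breiman's lemma [3] states that if $L\ge0$ has a regularly varying tail of index $-\beta$, and $M\ge0$ is independent of $L$ with all moments finite, then $\mathbb P(LM>t)\sim\mathbb E(M^\beta)\,\mathbb P(L>t)$. With (A.2), we obtain
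$$\mathbb P(D\ge t)\le\mathbb P(\Lambda(cS)E\ge t)\sim\Gamma(1+\beta)p(t).\tag{A.6}$$
By Lemma 2.1,
$$\mathbb P(|W|\ge x)\le\mathbb P\big(D\ge(1-\delta)^2x^2\big)+2e^{-\delta^2x^2/2}.$$
Let $x\to\infty$ and then $\delta\to0$.

*Lower bound.* Let $t=x^2$. Use the construction from the preceding proof, with $x_0/z$ in place of $\bar\mu$ and $l=\lceil tz^2/x_0^2\rceil$. This gives
$$\bar G_{m,c}(x)\ge\mathbb E\exp\big(-l\,h_{cS}(x_0/z)\big).$$
Fix $y\in\mathbb R$. Since $\alpha(z+y/z)\sim e^{-y}\alpha(z)$, Lemma A.1(iii) gives $l\,h_{z+y/z}(x_0/z)\to e^{-y}$. The density of $cS$ at $s$ is proportional to $s^{m-1}e^{-\beta s^2/2}$. Hence the density of $z(cS-z)$ at $y$ is asymptotic to $p(t)\beta e^{-\beta y}$. By Fatou's lemma,
$$\liminf_{x\to\infty}\frac{\bar G_{m,c}(x)}{p(x^2)}\ge\int_{-\infty}^\infty\exp(-e^{-y})\,\beta e^{-\beta y}\,dy=\Gamma(1+\beta).$$

*Mean squared error.* By (A.5), $tp(t)$ stays bounded as $t\to\infty$ exactly when $\beta>1$, or when $\beta=1$ and $m\le3$. If it is unbounded, then so is $\mathbb EW^2$, by (3.3) and Markov's inequality. If it is bounded, then (A.6) gives $\mathbb P(D>t)\le C/t$ for all $t>0$, with $C$ depending only on $m$ and $c$. For $g\in\mathcal K$, the Cauchy–Schwarz inequality and Hardy's inequality then yield
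$$\mathbb Eg(D)^2\le\iint|\dot g(s)\dot g(t)|\,\mathbb P(D>\max(s,t))\,ds\,dt\le2C\int_0^\infty\frac{|\dot g(t)|}{t}\int_0^t|\dot g(s)|\,ds\,dt\le4C .$$
By Lemma 2.1, $\mathbb EW^2\le8C+8$. □

## Appendix B: Proofs for Section 4

We assume (4.1) throughout, and we use the elementary bounds
$$y\le\phi(y)/\Phi(-y)\le y+1\qquad(y\ge0).\tag{B.1}$$
The main step is to find the limits of the omitted signal.

**Lemma B.1.** *We have $r\to\infty$. For any choice of the $\mu_j$, the distributions of $D^*/r^2$ are tight, with all accumulation points in $\mathcal D_\lambda$. Conversely, each member of a weakly dense subset of $\mathcal D_\lambda$ is the limit for a choice in which eventually at least $k$ of $\mu_1,\dots,\mu_N$ vanish.*

*Proof in case $\lambda>0$.* Clearly $r\to\infty$. Define step functions $v^{(n)}$ and $w^{(n)}$ to be $v_c(\mu_j)$ and $w_c(\mu_j)$ on $[H_{j-1},H_j)$ for $j\le N$, and zero on $[H_N,\infty)$. Then
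$$\int_0^\infty v^{(n)}=N\alpha,\qquad\int_0^{H_j}w^{(n)}=t_j/r^2 .$$
We claim that
$$0\le\int_0^Ew^{(n)}-\frac{D^*}{r^2}\le c^4\alpha+2c^2(c^2+1)\alpha E\longrightarrow0 .\tag{B.2}$$
The difference is the integral of $w^{(n)}$ over $[H_{J^*-1},E]$, and it vanishes if $J^*=N+1$. Otherwise it is at most $\mu_{J^*}^2/r^2$, and also at most $w_c(\mu_{J^*})E$. Use the first bound if $|\mu_{J^*}|\le c$. If not, use the second together with Lemma A.1(ii).

By Lemma A.1(iv), $w^{(n)}-\psi(v^{(n)})\to0$ uniformly. In particular, both sequences of step functions are uniformly bounded. Every subsequence thus has a further subsequence along which they have weak-star limits $v$ and $w$ in $L^\infty$. Here $0\le v\le1$ and $\int v\le\lambda$.

The function $\psi$ is concave. Indeed, $\dot\psi(1/\cosh x)=x^2-2x\coth x$, and this has the positive derivative $2\coth x\,(x\coth x-1)$ in $x$. So $\psi$ is the infimum of countably many affine functions. Affine inequalities pass to weak-star limits, and hence $0\le w\le\psi(v)$ almost everywhere. Put $\tilde v(s)=\min\{y:\psi(y)=w(s)\}$. Then $\tilde v\le v$, and (B.2) gives $D^*/r^2\to\int_0^E\psi(\tilde v)$ along the subsequence. This limit has its distribution in $\mathcal D_\lambda$.

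For the converse, let $v$ take the values $1/\cosh x_1,\dots,1/\cosh x_l$ on consecutive intervals of lengths $d_1,\dots,d_l$ starting at $0$. Let it vanish afterwards, and suppose that $\int v<\lambda$. Every function admitted in the definition of $\mathcal D_\lambda$ is a limit of such functions in $L^1$ on bounded sets. Since $\psi$ is uniformly continuous, they generate a dense subset of $\mathcal D_\lambda$.

Take consecutive blocks of $\lfloor d_i/(\alpha\cosh x_i)\rfloor$ indices, starting at $j=1$. Put $\mu_j=x_i/c$ in the $i$-th block, and $\mu_j=0$ after the last block. At least $(N\alpha-\int v)/\alpha\to\infty$ indices $j\le N$ are left over. By Lemma A.1(iii), the increment of $H_j$ over the $i$-th block tends to $d_i$, and $w^{(n)}\to\psi(v)$ boundedly almost everywhere. Now apply (B.2). □

*Proof in case $\lambda=0$.* Write $z=z_N$ and $\nu=c-z$. Since $\Phi(-c)/\Phi(-z)=N\alpha/2\to0$, we have $\nu>0$ eventually, and (B.1) gives $c\nu\to\infty$. If $\nu\le c/2$, then $z\nu\ge c\nu/2$ and $N\ge e^{z^2/2}\ge e^{c^2/8}$. If $\nu>c/2$, then $z\nu\ge zc/2$ and $r^2\ge Nc^2/4$. It follows that
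$$z\nu\to\infty,\qquad r^2/c^2\to\infty.\tag{B.3}$$
For $1\le y\le c/\nu$, the lower bound in (B.1) gives
$$Nh_c(y\nu)\ge\frac{\Phi(y\nu-c)}{\Phi(-z)}\ge\exp\int_{c-y\nu}^zs\,ds\ge e^{(y-1)z\nu/2}.$$
Combine this with Lemma A.1(ii) and with (A.2) for $b=(1+\delta)\nu$, where $\delta>0$. We obtain
$$D^*\le N\nu^2\Big[(1+\delta)^2+E\sup_{y\ge1+\delta}y^2e^{-(y-1)z\nu/2}\Big]+2(c^2+1)E.\tag{B.4}$$
This inequality requires only $c>z>0$. By (B.3), its right-hand side divided by $r^2$ tends to $(1+\delta)^2$. This proves tightness and shows that all accumulation points are concentrated on $[0,1]$.

For the converse, consider a distribution with positive masses $p_1,\dots,p_l$ at $y^2s_1,\dots,y^2s_l$, where $0<y<1$ and $0<s_1<\dots<s_l<1$. Such distributions are dense in $\mathcal D_0$. With $j_i=\lceil s_iN\rceil$, put
$$\mu_j=\begin{cases}c+\Phi^{-1}\big(p_i/(p_i+\dots+p_l)\big)&\text{if }j=j_i\text{ for some }i<l,\\0&\text{if }j\ge j_l,\\ y\nu&\text{otherwise.}\end{cases}$$
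By (B.1), $Nq_c(y\nu)\le2e^{-(1-y)z\nu}\to0$. So the probability of a rejection at any index of the third kind tends to zero. Consequently, $\mathbb P(J^*=j_i)\to p_i$ for $i<l$, and $\mathbb P(J^*\ge j_l)\to p_l$. The indices of the first kind contribute $O(c^2)=o(r^2)$ to $D^*$. On the events just listed, $D^*/r^2$ therefore tends to $y^2s_i$ and $y^2s_l$, respectively. □

**Lemma B.2.** *Uniformly in the $\mu_j$, we have $\mathbb P(J\ne J^*)\to0$, $\mathbb E(D^*/r^2)^2=O(1)$, and $\mathbb E(D/r^2)^2=O(1)$.*

*Proof.* Let $c_1<c_2$. Since $Q_c$ increases stochastically with $c$, (A.3) gives $q_{c_2}(\mu)/q_{c_1}(\mu)\ge\alpha(c_2)/\alpha(c_1)$. The known-variance procedures with these two critical values differ only if the first $|Z_j|$ that reaches $c_1$ stays below $c_2$. Conditioning on its index and using (B.1), we see that this has probability at most
$$1-\alpha(c_2)/\alpha(c_1)\le(c_2-c_1)(c_2+1).$$
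Apply this to $c$ and $cS$, conditionally on $S$. Since $|S-1|\le|S^2-1|$ and $\mathbb E(S^2-1)^2=2/m$, we get $\mathbb P(J\ne J^*)=O(c^2/\sqrt m)\to0$.

The bound for $D^*$ follows from (A.2) and (3.1) if $\lambda>0$, and from (B.4) if $\lambda=0$. For $D$, note that replacing $cS$ by $\bar c=c\max(S,1)$ can only increase $D$. Below, $C$ is a constant and $n$ is large.

If $\lambda>0$, then (3.1) gives $\Lambda(\bar c)/r^2\le Ce^{(\bar c^2-c^2)/2}$. The claim follows from (A.2), because
$$\mathbb Ee^{\bar c^2-c^2}\le1+e^{-c^2}(1-2c^2/m)^{-m/2}\to2 .$$

If $\lambda=0$, apply (B.4) with $\delta=1$, with $\bar c$ in place of $c$, and with $\bar\nu=\bar c-z\ge\nu$ in place of $\nu$. This shows that $D$ is stochastically smaller than $C(N\bar\nu^2+\bar c^2)(1+E)$. Now
$$\bar\nu/\nu\le1+c^2|S^2-1|/(c\nu),\qquad\bar c^2/r^2\le(1+S^2)c^2/r^2 .$$
The claim follows from $c\nu\to\infty$, (B.3), and $\mathbb E(S^2-1)^4=O(m^{-2})$. □

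*Proof of Theorem 4.1.* By Lemma B.2, Lemma B.1 also holds for $D$.

(a) By Lemma 2.1 and scale invariance, $W/r=g_n(D/r^2)+V/r$ with $g_n\in\mathcal K$, and $V/r\to0$ in $L^2$. Since $\|g_n(s)\|^2\le s$, uniform integrability follows from Lemma B.2. Every subsequence has a further subsequence along which $g_n\to g\in\mathcal K$ locally uniformly, and along which $D/r^2$ converges in distribution to some $\tau$ with distribution in $\mathcal D_\lambda$. Then $W/r$ converges in distribution to $g(\tau)$.

(b) A distribution is an attainable limit exactly when its Prokhorov distance from the set of distributions available at sample size $n$ tends to zero. Hence the attainable limits form a closed set. It thus suffices to treat $g(\tau)$ with $g\in\mathcal K$ and with $\tau$ from the dense subset in Lemma B.1.

Take the $\mu_j$ from that lemma. For $j\le N$ with $\mu_j\ne0$, put
$$a_j=-\frac r{\mu_j}\Big(g(t_j/r^2)-g(t_{j-1}/r^2)\Big).$$
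By (2.2), the sum $B$ of the matrices $a_ja_j'$ over these indices satisfies $B\le I_k$. Assign the columns of $(I_k-B)^{1/2}$ to $k$ indices with $\mu_j=0$, and let all other $a_j$ vanish. Then $\sum_ja_ja_j'=I_k$, so this choice corresponds to some $A$ and $\theta$. By (A.1), $W/r=g(D/r^2)+V/r$, which converges in distribution to $g(\tau)$.

The condition on $m$ was used only for the unstarred quantities in Lemma B.2, so it is not needed for $W^*$. □

*Proof of Corollary 4.2.* (a) Recall that $\Lambda(c)\sim\kappa r^2$. The function $\chi(s)=\int_0^s\psi(v)$ is non-decreasing with Lipschitz constant at most $\kappa$. By (2.2), $g\circ\chi/\sqrt\kappa\in\mathcal K$ whenever $g\in\mathcal K$. Conversely, $v\equiv1/\cosh x_0$ gives $\tau=\kappa E$, and $g\mapsto g(\kappa\,\cdot)/\sqrt\kappa$ maps $\mathcal K$ onto itself.

(b) If $g\in\mathcal K$, then $|g|\in\mathcal K$. By (a) and tightness, we must show that (4.2) characterizes the cdfs of $f(E)$ for non-negative $f\in\mathcal K$. Put $L=-\log(1-F)$, so that the integrand in (4.2) is $1/\dot L$.

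Let $F$ be the cdf of such an $f(E)$. Then $F(x)<1$ exactly for $x<\sup f$. For $0\le x<y<\sup f$, let $s_y$ be the first time at which $f=y$, and let $s$ be the last time before $s_y$ at which $f=x$. Then $s\ge s_x$, and
$$1-F(y)\le e^{-s_y},\qquad F(y)-F(x)\ge e^{-s}-e^{-s_y}.$$
These inequalities imply $L(y)-L(x)\ge s_y-s$. With $M(y)=\int_0^{s_y}\dot f^2$, the Cauchy–Schwarz inequality gives
$$(y-x)^2\le(s_y-s)\int_s^{s_y}\dot f^2\le\big(L(y)-L(x)\big)\big(M(y)-M(x)\big).$$
Both $L$ and $M$ are non-decreasing, so $\dot L\dot M\ge1$ almost everywhere. Hence $\int1/\dot L\le\int\dot M\le1$.

Conversely, assume (4.2), and put $f(s)=\inf\{x\ge0:F(x)\ge1-e^{-s}\}$. Then $f(0)=0$, and $f(E)$ has cdf $F$. For $s<t$, the function $L$ takes values in $[s,t]$ on $(f(s),f(t))$, so the integral of $\dot L$ over this interval is at most $t-s$. By the Cauchy–Schwarz inequality,
$$\frac{(f(t)-f(s))^2}{t-s}\le\int_{f(s)}^{f(t)}\frac{dx}{\dot L(x)} .$$
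Summing over a partition verifies (2.2).

(c) The range of $g\in\mathcal K$ on $[0,1]$ is an interval $[-a,b]$ containing $0$. To visit both end points from $0$, the function needs total variation at least $a+b+\min(a,b)$. Its total variation on $[0,1]$ is at most $1$, which proves necessity. Conversely, under the stated inequality there is a path of speed at most $1$ that starts at $0$, covers $[-a,b]$ by time $1$, and is constant afterwards. It belongs to $\mathcal K$. Every distribution on $[-a,b]$ is the image under this path of a distribution on $[0,1]$, as one sees by using first hitting times. □

*Proof of Theorem 4.3.* The first assertion follows from Theorem 4.1. Apply part (a) to nearly maximizing sequences for the upper bound, and part (b) for the lower bound. If $\lambda=0$, the largest second moment is $1$, because $\|g(\tau)\|^2\le\tau\le1$, with equality for $\tau=1$ and a suitable $g$.

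If $\lambda=\infty$, we have to maximize $\kappa\,\mathbb E\|g(E)\|^2$ over $\mathcal K$, by Corollary 4.2(a). Let $\mathcal T$ be the positive Hilbert–Schmidt operator on $L^2(0,\infty)$ with kernel $e^{-\max(s,t)}$. In terms of the coordinates $g_i$ of $g$,
$$\mathbb E\|g(E)\|^2=\sum_{i=1}^k\langle\dot g_i,\mathcal T\dot g_i\rangle .$$
After a rotation of $\mathbb R^k$, the constraint says that the $\dot g_i$ are orthogonal with norms at most $1$. The maximum is therefore the sum of the $k$ largest eigenvalues of $\mathcal T$.

This eigenvalue problem is familiar from weighted Brownian motion (cf. Deheuvels and Martynov [4]), and it can be solved directly. If $f(0)=0$ and $\dot f\in L^2$, then $(\mathcal T\dot f)(s)=\int_s^\infty e^{-t}f(t)\,dt$. For $\gamma>0$, the equation $\mathcal T\dot f=\gamma\dot f$ is thus equivalent to
$$\gamma\ddot f(s)=-e^{-s}f(s),\qquad f(0)=0,\qquad\dot f(\infty)=0 .$$
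The substitution $y=2e^{-s/2}/\sqrt\gamma$ gives Bessel's equation of order zero. The condition at infinity excludes the solution with a logarithmic singularity at $y=0$. Hence $f$ is a multiple of $\mathsf J_0(y)$, whose derivative in $s$ is $O(e^{-s})$ and so lies in $L^2$. The condition $f(0)=0$ now reads $\mathsf J_0(2/\sqrt\gamma)=0$. The positive eigenvalues are therefore simple and equal to $4/\rho_i^2$, which proves (4.3). □
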